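\documentclass[12pt]{amsart}

\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\A}{\mathcal{A}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\gen}{gen}
\DeclareMathOperator{\sym}{sym}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{example}{Example}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\title[Sharp limits on the tangent error bound]{Sharp limits on the
tangent error bound and the Newton switching threshold for even
nondegenerate problems on the sphere}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{document}

\begin{abstract}
Balashov and Tremba proved that a nondegenerate problem on a compact
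manifold satisfies the tangent error bound with some constant $\mu>0$.
They used $\mu$ to decide when to switch from gradient projection to the
Newton method. We determine how good these constants can be for even
functions on the unit sphere of $\R^n$ whose first two derivatives are
bounded by one and whose Hessian is $L$-Lipschitz, $L\ge1$. Among
nondegenerate problems with at most $N\ge n^2$ stationary points, the
largest $\mu$ has order $\min\{1,(L^2/n)^{1/3},n^{-1}\log N\}$. If the
number of stationary points is not restricted, the largest gradient
threshold that ensures uniform convergence of the modified Newton method
has order $\min\{n^{-1/2},(L/n^2)^{1/3}\}$. The upper bounds for $\mu$
also hold for nondegenerate problems on the orthogonal group, without
any symmetry assumption.
\end{abstract}

\maketitle

\section{Introduction}

Convergence estimates for nonconvex problems on manifolds contain
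constants that describe the objective near its stationary points. Such
constants are usually obtained by compactness, which says nothing about
their size in high dimension. We show that topology can force them to
be poor for \emph{every} nondegenerate objective, and on the sphere we
construct the best objectives.

Our setting is the problem
\begin{equation}\label{eq:main}
\min_{x\in S}f(x),\qquad S=S_{n,k}=\{x\in\R^{n\times k}:x^Tx=I_k\},
\quad n\ge2.
\end{equation}
The main cases are the unit sphere $S_{n,1}$ and the orthogonal group
$S_{n,n}$. Let $\Omega$ be the set of stationary points, and let $G(x)$
be the projection of $f'(x)$ onto the tangent subspace. Balashov and
Tremba \cite{BT} introduced the tangent error bound (tEB)
\begin{equation}\label{eq:teb}
\|G(x)\|\ge\mu\dist(x,\Omega),\qquad x\in S,
\end{equation}
and proved it, with some $\mu>0$, whenever all stationary points are
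nondegenerate. Their algorithm runs gradient projection until $\|G\|$
falls below a threshold, and then runs the modified Newton method. Their
bound for the length of the first phase is proportional to the inverse
square of the threshold \cite[Theorem 3]{BT}.

The explicit example in \cite[Lemma 2]{BT} is a quadratic form on the
sphere, for which $\mu$ is of the order of the smallest eigenvalue gap.
For a form of unit norm this gap is $O(1/n)$. Keep only the symmetry
$f(-x)=f(x)$ of this example, and let $f$ be any nondegenerate function
whose first two derivatives are bounded by one. Three questions arise.
\begin{itemize}
\item[(i)] How large can $\mu$ be if the third derivative is also bounded?
\item[(ii)] How many stationary points does a large $\mu$ require?
\item[(iii)] How early can one switch to the Newton method?
\end{itemize}
We answer them up to absolute constants (Corollary~\ref{cor:sharp}). The
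answer to (i) is $n^{-1/3}$, so quadratic forms are far from optimal.
For (ii), if $\mu\ge n^{-1}\log n$, then the logarithm of the required
number of stationary points has order $n\mu$. For (iii), the best
threshold has order $n^{-2/3}$ when the third derivative is bounded, and
$n^{-1/2}$ when it is not restricted. These are limits on the constants
and on the switching rule. They are not lower bounds on the running time
of arbitrary algorithms.

The upper bounds rest on Lusternik--Schnirelmann theory in the form of
the Krasnosel'skii genus \cite{Struwe}. The upper bound in (i) is a
quantitative version of the classical deformation argument. It is close
to Karasev's observation \cite{Karasev} that some gradient trajectory
passes near at least as many critical points as the genus. For (ii) we
combine the genus with the Johnson--Lindenstrauss lemma \cite{JL}.

Most of the work lies in the matching examples. Quantitative Morse and
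transversality theorems \cite{Donaldson,Yomdin,LP} make a function
uniformly nondegenerate by a small perturbation, but their constants
depend on the dimension, and here no such loss is allowed. Uniform
nondegeneracy appears as a hypothesis on high-dimensional problems in
\cite{MBM}, and error bounds for particular quadratic objectives on
$S_{n,k}$ are proved in \cite{LWS}. We know of no earlier determination
of the best constants over all even objectives.

Section~\ref{sec:basics} defines the constants and recalls the tools.
Section~\ref{sec:main} states the upper bounds, the examples and the two
perturbation lemmas behind the examples. All proofs are in the Appendix.

\section{Notation and basic tools}\label{sec:basics}

Vectors carry the Euclidean norm and points of $\R^{n\times k}$ carry the
Frobenius norm. The spectral norm is $\|\cdot\|_{op}$, and
$\sym Y=(Y+Y^T)/2$. Higher derivatives are measured in the operator norm
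of multilinear maps, and $\|\cdot\|_{C^j}$ is the largest supremum norm
of the derivatives of orders $0,\dots,j$. We write $B(a,r)$ for a closed
ball. The letters $c,C$ denote positive absolute constants, which may
change from line to line, and $a\asymp b$ means $cb\le a\le Cb$.

Fix an even function $\chi\in C_c^\infty(-1,1)$ that equals $1$ on
$[-\frac12,\frac12]$ and is nonincreasing on $[0,\infty)$. On the set
$\|x\|\ge c$, the derivatives of any fixed positive order of $\|x\|$ and
of $x/\|x\|$ are bounded independently of the dimension. We use this
without comment for radial cutoffs and changes of variables.

\subsection{Constants of a problem}

For $L\ge1$ let $\F(L)$ consist of the functions
$f\in C^2(\R^{n\times k})$ such that $\|f'\|_{op}\le1$ on $S$,
$\|f''\|\le1$ everywhere, and $f''$ is $L$-Lipschitz. The first condition
holds for all $1$-Lipschitz functions. The tangent gradient is
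\begin{equation}\label{eq:G}
G(x)=f'(x)+x\lambda_x,\qquad \lambda_x=-\sym(x^Tf'(x)).
\end{equation}
At $p\in\Omega$ the derivative of $G$ along the tangent subspace $T_p$ is
the Riemannian Hessian $H_p:T_p\to T_p$.

\begin{definition}
Let $\mu(f)$ be the largest constant in \eqref{eq:teb}, let $J(f)$ be the
number of stationary points, and let $\sigma(f)$ be the smallest modulus
of an eigenvalue of $H_p$ over all $p\in\Omega$. The function $f$ is
\emph{nondegenerate} if $\sigma(f)>0$.
\end{definition}

If $f$ is nondegenerate, then $\Omega$ is finite. If $\Omega$ is finite,
then letting $x\to p\in\Omega$ in \eqref{eq:teb} gives
\begin{equation}\label{eq:musigma}
\mu(f)\le\sigma(f).
\end{equation}
Put $E=\diag(-1,1,\dots,1)\in\R^{k\times k}$. We call $f$ \emph{even} if
$f(xE)=f(x)$ on $\R^{n\times k}$. For $k=1$ this is the usual notion.

\begin{example}[{cf.\ \cite[Lemma 2]{BT}}]\label{ex:quad}\rm
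Let $f(x)=(Ax,x)$ on the sphere, where the distinct eigenvalues of
$A=A^T$ are at least $\delta$ apart. Take an eigenvalue nearest to
$f(x)$, and let $x^\perp$ be the component of $x$ orthogonal to its
eigenspace. All other eigenvalues are at least $\delta/2$ away from
$f(x)$, so
\begin{equation}\label{eq:quad}
\|G(x)\|=2\|Ax-f(x)x\|\ge\delta\|x^\perp\|
\ge\frac{\delta}{\sqrt2}\dist(x,\Omega).
\end{equation}
For $A=\frac1{2n}\diag(1,\dots,n)$ we get $f\in\F(1)$, $J(f)=2n$ and
$\mu(f)\ge c/n$.
\end{example}

\subsection{The Newton phase}

For a symmetric $k\times k$ multiplier $\lambda$ put
\[
\K(x,\lambda)=\big[f'(x)+x\lambda,\ \tfrac12(x^Tx-I_k)\big].
\]
In \cite{BT} nondegeneracy is defined by the inequality
$\|\K'(p,\lambda_p)^{-1}\|\le\sigma_0$ for $p\in\Omega$. The operator
$\K'(p,\lambda_p)$ is invertible exactly when $H_p$ is. For $v\in T_p$
and a suitable $\ell$ it sends $[v,\ell]$ to $[H_pv,0]$. Hence the two
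notions agree, and $\sigma_0\ge1/\sigma(f)$.

The modified Newton method started at $x\in S$ is
\begin{equation}\label{eq:newton}
z_0=[x,\lambda_x],\qquad z_{i+1}=z_i-\K'(z_0)^{-1}\K(z_i).
\end{equation}

\begin{proposition}[{Kantorovich; see \cite[Proposition 2]{BT}}]
\label{prop:kant}
If $\K'$ is $\ell$-Lipschitz and
$\ell\|\K'(z_0)^{-1}\|^2\|\K(z_0)\|<\frac14$, then \eqref{eq:newton}
converges to a zero $z_*$ of $\K$, and
$\|z_i-z_*\|\le2^{1-i}\|\K'(z_0)^{-1}\|\,\|\K(z_0)\|$.
\end{proposition}

\begin{definition}
Put $Z_\varepsilon=\{x\in S:\|G(x)\|<\varepsilon\}$. A threshold
$\varepsilon>0$ is \emph{admissible} if \eqref{eq:newton} is defined for
all $x\in Z_\varepsilon$ and converges, uniformly in $x$, to a zero of
$\K$ depending on $x$. Let $\varepsilon(f)$ be the supremum of admissible
thresholds.
\end{definition}

Any threshold obtained from Proposition~\ref{prop:kant} with uniform
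constants, as in \cite[Theorem 3]{BT}, is admissible.

\subsection{Genus and dimension reduction}

Let $M$ be a compact metric space with a continuous involution without
fixed points. A subset is \emph{symmetric} if it is invariant, and a map
is \emph{odd} if it commutes with the involutions; on $\R^q$ the
involution is $v\mapsto-v$. The genus $\gen Y$ of a closed symmetric set
is the least $q$ for which there is an odd continuous map
$Y\to\R^q\setminus\{0\}$, and $\gen\emptyset=0$. We need three standard
facts \cite[Ch.~II, \S5]{Struwe}. The genus is subadditive under unions.
An odd continuous map $Y\to Y'$ gives $\gen Y\le\gen Y'$. The unit sphere
of $\R^d$ has genus $d$.

\begin{proposition}[\cite{JL}]\label{prop:JL}
For any $N\ge2$ points of a Euclidean space there is a linear map $\Pi$
into $\R^q$, $q\le C\log N$, such that
$\frac12\|u-v\|\le\|\Pi u-\Pi v\|\le\|u-v\|$ for any two of the points.
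\end{proposition}

\section{Main results}\label{sec:main}

\subsection{Bounds that hold for every nondegenerate objective}

\begin{theorem}\label{thm:upper}
Let $f\in\F(L)$ be nondegenerate on $S_{n,k}$. Assume one of the following:
\begin{itemize}
\item[(A)] $k<n$, $f$ is even, and $d=n-k+1$;
\item[(B)] $k=n\ge3$ and $d=n$.
\end{itemize}
Then
\begin{align}
\mu(f)\le\sigma(f)&\le C\min\{1,(L^2/d)^{1/3}\},\label{eq:up1}\\
\mu(f)&\le C\,\frac{\log J(f)}{d}.\label{eq:up2}
\end{align}
In case {\rm(A)} we also have
\begin{equation}\label{eq:up3}
\varepsilon(f)\le C\min\{d^{-1/2},(L/d^2)^{1/3}\}.
\end{equation}
\end{theorem}

See section~\ref{sec:pf-upper} for the proof. In particular, the
nondegeneracy constant of \cite{BT} satisfies
$\sigma_0\ge c(d/L^2)^{1/3}$ in both cases. A tEB constant independent
of the dimension requires both $L\ge c\sqrt d$ and $J(f)\ge e^{cd}$.

The proof of \eqref{eq:up3} uses only the existence of an odd continuous
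map $Z_\varepsilon\to\Omega$. So the bound remains true if
\eqref{eq:newton} is replaced by any method that respects the symmetry,
depends continuously on its starting point, and converges uniformly.

\begin{example}\rm
On the sphere neither assumption can be dropped. The linear function
$x_1$ is nondegenerate and has $\mu\ge1/\sqrt2$. The even function
$x_1^2/2$ is degenerate for $n\ge3$ and has $\mu\ge c$ by
\eqref{eq:quad}.
\end{example}

\subsection{Extremal problems}

On the sphere a single family attains all three bounds.

\begin{theorem}\label{thm:example}
For $n\ge2$ and $1/n\le\alpha\le1$ there is an even function $f$,
nondegenerate on the unit sphere of $\R^n$, such that
\[
f\in\F\big(\max\{1,\sqrt{n\alpha^3}\}\big),\qquad
\mu(f)\ge c\alpha,\qquad J(f)\le ne^{Cn\alpha}.
\]
\end{theorem}

\begin{corollary}\label{cor:sharp}
Let $n\ge2$, $L\ge1$ and $N\ge n^2$. Let $\mathcal E$ be the set of even
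$f\in\F(L)$ that are nondegenerate on the unit sphere of $\R^n$. Then
\begin{align*}
\sup\{\mu(f):f\in\mathcal E,\ J(f)\le N\}
&\asymp\min\Big\{1,\Big(\frac{L^2}{n}\Big)^{1/3},\frac{\log N}{n}\Big\},\\
\sup\{\varepsilon(f):f\in\mathcal E\}
&\asymp\min\Big\{\frac1{\sqrt n},\Big(\frac{L}{n^2}\Big)^{1/3}\Big\}.
\end{align*}
\end{corollary}

These are proved in sections~\ref{sec:pf-example} and~\ref{sec:pf-cor}.
On the orthogonal group the bound for $\sigma$ is sharp as well.

\begin{theorem}\label{thm:group}
For $n\ge3$ and $L\ge1$ there is $f\in\F(L)$ on $S_{n,n}$ with
$\sigma(f)\ge c\min\{1,(L^2/n)^{1/3}\}$.
\end{theorem}

The proof is in section~\ref{sec:pf-group}. We do not prove that the
bounds for $\mu$ are sharp when $k>1$.

\subsection{Perturbations with constants independent of the dimension}

Following the notion of a strongly Morse function \cite{MBM}, call a
function $F$ on a Euclidean domain \emph{$(a,a')$-Morse} if, wherever
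$\|F'\|\le a$, all eigenvalues of $F''$ have modulus at least $a'$.

Theorem~\ref{thm:example} starts from a quadratic form whose eigenvalues
have multiplicity about $\sqrt{n\alpha}$. This widens the gaps but
creates spheres of stationary points. We break them up with a rapidly
oscillating function. Many coordinates could become degenerate at once
in this process, and the first lemma prevents that.

\begin{lemma}\label{lem:lattice}
There is an absolute constant $\eta>0$ with the following property. Let
$h\in C^\infty(\R^b)$ be even, with $\|h''\|\le\eta/\sqrt b$ and
$\|h^{(3)}\|,\|h^{(4)}\|\le1$. Then there is an even
$W\in C^\infty(\R^b)$ such that $h+W$ is $(c,c)$-Morse and
\[
|W|\le Cb,\qquad\|W'\|\le C\sqrt b,\qquad\|W''\|,\|W^{(3)}\|\le C.
\]
\end{lemma}

The resulting function still has small gradients far from its stationary
set. There we create pairs of stationary points, as in the classical
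birth construction \cite[Lemma 8.2]{Milnor}. In the next lemma it matters
that $\|P''(0)\|$ need not be bounded.

\begin{lemma}\label{lem:pair}
There is an absolute constant $\eta_1>0$ with the following property.
Let $P$ be smooth on $B=B(0,1)\subset\R^m$, let $e=P'(0)$ be a unit
vector, and suppose that
\[
\|P''(0)e\|\le\eta_1,\qquad\|P''(u)-P''(0)\|\le\eta_1\quad(u\in B).
\]
Then there is a smooth $\phi$ supported in the interior of $B$, with
$\|\phi\|_{C^3}\le C$, such that $P+\phi$ has exactly two stationary
points $p_1,p_2$ in $B$ and
$\|(P+\phi)'(u)\|\ge c\dist(u,\{p_1,p_2\})$ on $B$.
\end{lemma}

The lemmas are proved in sections~\ref{sec:pf-lattice}
and~\ref{sec:pf-pair}.

\section{Appendix: proofs}

\subsection{Proof of Theorem~\ref{thm:upper}}\label{sec:pf-upper}

A unit speed geodesic of $S$ satisfies $\ddot x=-x\dot x^T\dot x$
\cite{EAS}, so $\|\ddot x\|\le1$. Along it, $Y=f'(x)$ satisfies
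$\|Y\|_{op}\le1$, $\|\dot Y\|\le1$, and $\|\ddot Y\|\le L+1$ almost
everywhere, with $\dot Y$ Lipschitz. Differentiate \eqref{eq:G}. In each
product use the Frobenius norm for one differentiated factor and the
spectral norm for the others. This gives
\begin{equation}\label{eq:geod}
\|\dot G\|\le4,\qquad\|\ddot G\|\le2L+10\le12L\quad\text{a.e.}
\end{equation}
In particular $\mu(f)\le\sigma(f)\le4$.

Next we choose a compact Riemannian manifold $M$ with a free isometric
involution, an odd $1$-Lipschitz map $\Phi$ from $M$ into a Euclidean
unit sphere, and an odd continuous map $\iota$ from the unit sphere of
$\R^d$ into $M$. Let $x_*$ be a minimizer of $f$ on $S$.

In case (A) take $M=S$ with the involution $x\mapsto xE$, and let
$\Phi(x)$ be the first column. For a unit vector $v$ orthogonal to the
last $k-1$ columns of $x_*$, let $\iota(v)$ be $x_*$ with its first
column replaced by $v$.

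In case (B) replace $f(x)$ by $f(x_*x)$, so that $x_*=I_n$. Let $M$ be
the double cover $\mathrm{Spin}(n)$ of $SO(n)\subset S$, with the lifted
metric. We keep the letters $f,G,\Omega$ for the lifted objects. The
group $M$ lies in the unit sphere of the Clifford algebra, in which the
monomials form an orthonormal basis, and it acts there by isometries.
Let $\Phi$ be this inclusion. The covering sends the tangent vector
$\sum_{i<j}a_{ij}e_ie_j$ at the identity to a skew matrix with entries
$\pm2a_{ij}$, so $\Phi$ is $1$-Lipschitz. Put $\iota(v)=e_1v$; this
element covers a product of two reflections.

In both cases the point $x\in S$ corresponding to $\iota(v)$ differs from
$x_*$ by a matrix of rank at most $2$ and spectral norm at most $2$.
Therefore $f(x)-f(x_*)\le(f'(x_*),x-x_*)+\frac12\|x-x_*\|^2\le8$. With
$M^t=\{x\in M:f(x)\le f(x_*)+t\}$ we obtain
\begin{equation}\label{eq:gen}
\gen M^8\ge d.
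\end{equation}
Write $\dist_M$ for the Riemannian distance and
$U_r(Z)=\{x:\dist_M(x,Z)\le r\}$.

\begin{lemma}\label{lem:deform}
Let $Z\subset M$ be closed and symmetric, with $\Omega\subset Z$. Let
$a,r>0$, and suppose $\|G(x)\|\ge a$ whenever $r\le\dist_M(x,Z)\le2r$.
Then
\[
d\le\Big(1+\frac{16}{ar}\Big)\gen U_{2r}(Z).
\]
\end{lemma}

\begin{proof}
Let $Y=\{x:\dist_M(x,Z)\ge2r\}$. Every trajectory of $\dot x=-G(x)$
accumulates in $\Omega$. A trajectory starting in $Y$ must therefore
cross the layer $r\le\dist_M(x,Z)\le2r$, where $f$ decreases by at least
$ar$. Since $Y$ is compact and $f$ does not increase along the flow,
there is a common time by which $f$ has decreased by more than $ar/2$ for
all starting points in $Y$. The flow map at that time is odd and
continuous. Hence
\[
\gen M^t\le\gen U_{2r}(Z)+\gen(M^t\cap Y)
\le\gen U_{2r}(Z)+\gen M^{t-ar/2}.
\]
Apply this $\lfloor16/(ar)\rfloor+1$ times, starting from $t=8$, and use
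\eqref{eq:gen}.
\end{proof}

\begin{proof}[Proof of \eqref{eq:up1}]
Put $\sigma=\sigma(f)$ and $r=\sigma/(48L)$. Along a unit speed geodesic
from a stationary point, \eqref{eq:geod} gives
$\|G\|\ge\sigma t-6Lt^2\ge\sigma t/2$ for $0\le t\le4r$. Thus distinct
stationary points are more than $4r$ apart. The set $U_{2r}(\Omega)$ is a
union of disjoint balls, which the involution exchanges in pairs, so its
genus is $1$. Lemma~\ref{lem:deform} with $Z=\Omega$ and $a=\sigma r/2$
gives $d-1\le CL^2/\sigma^3$. Since $d\ge2$, the claim follows.
\end{proof}

\begin{proof}[Proof of \eqref{eq:up2}]
We may assume $\mu=\mu(f)>0$. The set $S$ is proximally smooth with
constant $1$ \cite[Proposition 1]{BT}. So the metric projection onto $S$
is $2$-Lipschitz on the $\frac12$-neighborhood of $S$
\cite[Theorem 4.8(8)]{Federer}. By projecting a segment, two points of
$S$ at Euclidean distance $s\le1$ can be joined in $S$ by a curve of
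length at most $2s$. Take $r=1/15$. Then \eqref{eq:teb} gives
$\|G(x)\|\ge\mu r/2$ whenever $\dist_M(x,\Omega)\ge r$.

Apply Proposition~\ref{prop:JL} to $\Phi(\Omega)$, which has at most
$2J(f)$ points. This set is symmetric, so $\|\Pi\Phi(p)\|\ge\frac12$ for
$p\in\Omega$. Consider the odd continuous map
\[
\Psi(x)=\sum_{p\in\Omega}\max\{0,3r-\dist_M(x,p)\}\,\Pi\Phi(p).
\]
For $x\in U_{2r}(\Omega)$ some weight is positive. The vectors
$\Pi\Phi(p)$ with positive weight are within $6r<\frac12$ of each other,
so $\Psi(x)\ne0$. Hence $\gen U_{2r}(\Omega)\le C\log J(f)$.
Lemma~\ref{lem:deform} and the inequality $\mu\le4$ give
$d\le C\mu^{-1}\log J(f)$.
\end{proof}

\begin{proof}[Proof of \eqref{eq:up3}]
Let $\varepsilon$ be admissible. The iterates \eqref{eq:newton} are
continuous in $x$ and commute with the involution
$[x,\lambda]\mapsto[xE,E\lambda E]$. Their uniform limit gives an odd
continuous map $Z_\varepsilon\to\Omega$. As $\Omega$ is finite, we get an
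odd locally constant function $s:Z_\varepsilon\to\{-1,1\}$.

Put $Z=\{x:\|G(x)\|\le\varepsilon/2\}$ and
$r=\frac1{25}\max\{\varepsilon,\sqrt{\varepsilon/L}\}$. On a geodesic of
length $\ell\le5r$ with both ends in $Z$, \eqref{eq:geod} and the error
estimate for linear interpolation give
\[
\|G\|\le\varepsilon/2+\min\{2\ell,\tfrac32L\ell^2\}<\varepsilon.
\]
So $s$ takes the same value at any two points of $Z$ within distance
$5r$. Assign to a point of $U_{2r}(Z)$ the value of $s$ at a nearest
point of $Z$. This function is well defined, odd and locally constant,
so $\gen U_{2r}(Z)=1$. Lemma~\ref{lem:deform} with $a=\varepsilon/2$
gives $\max\{\varepsilon^2,\varepsilon^{3/2}L^{-1/2}\}\le C/d$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:lattice}}\label{sec:pf-lattice}

\begin{proof}
Let $\kappa\in(0,1)$ be a small absolute constant and put
$\eta=\kappa/(8\pi)$. The gradient of $h(u)-\sum_i\cos u_i$ is
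\[
v(u)=h'(u)+(\sin u_i)_{i=1}^b.
\]
The first three derivatives of $v$ have norm at most $2$.

Let $K$ be a connected component of the open set
$U=\{\|v\|<\frac12\}$, and let $a\in K$. On the cube
$\|u-a\|_\infty\le2\pi$ we have
\begin{equation}\label{eq:slow}
\|h'(u)-h'(a)\|\le2\pi\eta=\kappa/4.
\end{equation}
The component $K$ lies in this cube. Otherwise follow a path in $K$ from
$a$ until it first meets the boundary of the cube. Along it some
$\sin u_i$ takes both values $1$ and $-1$. By \eqref{eq:slow} both would
be within $\frac12+\frac\kappa4<1$ of $-\partial_ih(a)$, which is
impossible.

Call $K$ \emph{bad} if $s\,\partial_ih(a)\ge1-\kappa/4$ for some
$a\in K$, some $i$ and some $s=\pm1$. Then
$s\,\partial_ih\ge1-\kappa/2$ on all of $K$. Since $h'$ is odd, $-K$ is a
different bad component. Choose one triple $(a,i,s)$ for each bad
component, taking $(-a,i,-s)$ for the opposite one. On each bad
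component put
\[
\phi(u)=\kappa s\,(u_i-a_i)\,\chi(2\|v(u)\|),
\]
and put $\phi=0$ elsewhere. This function is even. It is smooth because
it vanishes near the complement of $U$. Since $|u_i-a_i|\le2\pi$, we have
$\|\phi\|_{C^3}\le C\kappa$ with $C$ independent of $\kappa$. Fix
$\kappa$ so that $\|\phi'\|\le\frac18$. Then $W=\phi-\sum_i\cos u_i$
satisfies the required bounds.

Suppose $\|v(u)+\phi'(u)\|\le\kappa/8$. Then $\|v(u)\|<\frac14$, so
$u\in U$ and the cutoff equals $1$ near $u$. In a bad component we would
have
\[
s\,(v_i+\partial_i\phi)\ge(1-\kappa/2)-1+\kappa=\kappa/2,
\]
a contradiction. So the component of $u$ is not bad. There $\phi=0$ and
$|\partial_ih|<1-\kappa/4$ for every $i$. Hence
$|\sin u_i|\le1-\kappa/8$ and $|\cos u_i|\ge\sqrt{\kappa/8}$. The
eigenvalues of $(h+W)''(u)=h''(u)+\diag(\cos u_i)$ therefore have modulus
at least $\sqrt{\kappa/8}-\eta>0$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:pair}}\label{sec:pf-pair}

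\begin{proof}
Write $u=se+y$ with $y\perp e$. Let $H$ be the compression of $P''(0)$ to
$e^\perp$, and put $P_0(u)=s+\frac12(Hy,y)$. On $B$ we have
\begin{equation}\label{eq:model}
\|P''-P_0''\|\le3\eta_1,\qquad\|P'-P_0'\|\le3\eta_1.
\end{equation}
Let $\Sigma$ act as $1$ on the eigenspaces of $H$ with nonnegative
eigenvalues, and as $-1$ on the others. Fix
$\omega\in C_c^\infty(-1,1)$ such that $1+\omega'$ has exactly two zeros,
both simple. Define
\[
\phi(u)=\frac\kappa2\,\chi(\|u\|)\,(\Sigma y,y)
+\tau\,\omega(s/\tau)\,\chi(4\|y\|).
\]
The absolute constant $\kappa>0$ is chosen so that the first term has
gradient of norm at most $\frac12$. The absolute constant
$\tau\le\frac14$ is chosen below.

Outside the cylinder $\{|s|\le\tau,\ \|y\|\le\frac14\}$ we have
$\partial_s(P_0+\phi)\ge\frac12$. In the cylinder $\chi(\|u\|)=1$. Note
that $\|(H+\kappa\Sigma)y\|\ge\kappa\|y\|$. So on the part of the
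cylinder with $\|y\|\ge\frac18$ we have
$\|\partial_y(P_0+\phi)\|\ge\kappa/8-C\tau\ge\kappa/16$, once $\tau$ is
small. On the remaining part
\[
(P_0+\phi)'(u)=\big(1+\omega'(s/\tau)\big)e+(H+\kappa\Sigma)y.
\]
Thus $P_0+\phi$ has exactly two stationary points $q_1,q_2$. Moreover,
there are absolute constants $r_0,c_1>0$ with the following properties.
The balls $B(q_j,r_0)\subset B$ are disjoint. On the $j$th ball,
$\Sigma_j(P_0+\phi)''\succeq c_1I$ for a constant orthogonal matrix
$\Sigma_j=\diag(\pm1,\Sigma)$. Outside the two balls,
$\|(P_0+\phi)'\|\ge c_1$.

Choose $\eta_1<c_1r_0/6$ and use \eqref{eq:model}. The field
$\Sigma_j(P+\phi)'$ is strongly monotone on $B(q_j,r_0)$ with constant
$c_1/2$. Its norm at $q_j$ is less than $c_1r_0/2$, so it points outward
on the boundary. It therefore has exactly one zero $p_j$ in this ball,
and its norm there is at least $\frac{c_1}2\|u-p_j\|$. In the rest of $B$
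we have $\|(P+\phi)'\|\ge c_1/2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:example}}\label{sec:pf-example}

Put $m=\lfloor n/2\rfloor$. If $m\alpha<1$, Example~\ref{ex:quad} is
enough. So assume $m\alpha\ge1$. We first work in the shell
\[
D=\{z\in\R^m:|t|\le\tfrac12\},\qquad t=\|z\|-1,
\]
and pass to the sphere at the end.

Let $\beta>0$ be a sufficiently small absolute constant. In this proof
the constants in $O(\cdot)$ do not depend on $\beta$, while $c$ and $C$
may. Only $O(\cdot)$ estimates enter the choice of $\beta$. Put
\[
b=\lceil\sqrt{m\alpha}\,\rceil,\quad
\rho=\frac{\beta^3}{\sqrt{m\alpha}},\quad
\delta=\frac{\beta b}{m},\quad
\kappa=\frac{\beta\alpha}{\sqrt b},\quad
\Lambda=\max\Big\{1,\frac\alpha\rho\Big\}.
\]
Then $b\le m$, $\Lambda\le C\max\{1,\sqrt{n\alpha^3}\}$, and
\begin{equation}\label{eq:par}
b\rho\le2\beta^3,\qquad
\tfrac12\beta^2\delta\le\alpha\rho\le\beta^2\delta,\qquad
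\alpha\rho\sqrt b\le2\beta^2\kappa.
\end{equation}

\medskip\noindent\textbf{Step 1. A function on the shell.}
Split the coordinates into $\lceil m/b\rceil$ nonempty blocks of size at
most $b$. Let $A$ be the diagonal matrix equal to $j\delta$ on the $j$th
block, so that $0\preceq A\preceq2\beta I$. Put
\[
Q(z)=\frac{(Az,z)}{\|z\|^2},\qquad
V(t)=t^2\big(1-(1-\kappa)\chi(t/\beta)\big).
\]
Then $V(t)=\kappa t^2$ for $|t|\le\beta/2$, and $|V'(t)|\ge2\kappa|t|$
for all $t$.

Let $z_j$ be the $j$th block of $z$, and let $\hat z_j$ consist of the
other coordinates. The sets $D_j=\{z\in D:\|\hat z_j\|<\|z\|/2\}$ are
disjoint. On $D_j$ use the coordinates
\[
w=\|z\|\frac{z_j}{\|z_j\|},\quad y=\frac{\hat z_j}{\|z\|};
\qquad\text{conversely,}\quad
z_j=\sqrt{1-\|y\|^2}\,w,\quad\hat z_j=\|w\|y.
\]
Both maps are odd, and their derivatives up to order three are $O(1)$.
In these coordinates $t=\|w\|-1$ and $Q=j\delta+(A_jy,y)$. Here $A_j$ is
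diagonal, with entries of modulus at least $\delta$. Split $y=(y_-,y_+)$
according to the signs of these entries.

On the space of the $j$th block define
\[
h(u)=\frac{\kappa}{\alpha\rho^2}\,(\rho\|u\|-1)^2\,\chi(\rho\|u\|-1).
\]
This function is smooth and even, and
$\|h^{(i)}\|=O(\beta\rho^{i-2}/\sqrt b)$ for $i=2,3,4$. So
Lemma~\ref{lem:lattice} applies and gives a function $W_j$. With
$\psi(v)=\sqrt{1+\|v\|^2}$ put
\[
\Gamma_j(w,y)=\alpha\rho^2
\big(W_j(w/\rho)+\psi(y_+/\rho)-\psi(y_-/\rho)\big).
\]
Since $b\rho\le1$, on $D_j$ we have
\begin{equation}\label{eq:Gamma}
\begin{gathered}
|\Gamma_j|+\|\partial_y\Gamma_j\|=O(\alpha\rho),\qquad
\|\partial_w\Gamma_j\|=O(\alpha\rho\sqrt b),\\
\|\Gamma_j''\|=O(\alpha),\qquad\|\Gamma_j^{(3)}\|=O(\alpha/\rho).
\end{gathered}
\end{equation}
Define $F_1=V+Q+\chi(2\|y\|)\Gamma_j$ on each $D_j$, and $F_1=V+Q$ on the
rest of $D$. The function $F_1$ is smooth and even, and
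\begin{equation}\label{eq:Fbounds}
\|F_1-t^2\|_{C^1}=O(\beta),\qquad\|F_1''\|\le C,\qquad
\|F_1^{(3)}\|\le C\Lambda.
\end{equation}

\medskip\noindent\textbf{Step 2. Uniform nondegeneracy.}
We claim that, for an absolute constant $c_0\in(0,\beta]$,
\begin{equation}\label{eq:claim}
F_1\text{ is }(c_0\alpha\rho,\,c_0\alpha)\text{-Morse},\qquad
\|Q'\|\le C\|F_1'\|\quad\text{on }D.
\end{equation}
Outside the sets $D_j$, the gradients of $V$ and $Q$ are orthogonal. The
first inequality in \eqref{eq:quad} then gives
$\|F_1'\|\ge\|Q'\|\ge\delta/3$.

On $D_j$ we have $\|Q'\|=O(\|A_jy\|)$. If $\|y\|\ge\frac14$, then
\eqref{eq:par} and \eqref{eq:Gamma} give
\[
\|\partial_yF_1\|\ge2\|A_jy\|-O(\beta^2\delta)\ge\|A_jy\|\ge\delta/4.
\]

If $\|y\|<\frac14$, then $F_1$ is the sum of a function of $y$ and a
function of $w$. For a coordinate $y_i$ of $y_\pm$,
\[
\partial_{y_i}F_1=\Big(2(A_j)_{ii}\pm\frac{\alpha}{\psi(y_\pm/\rho)}\Big)y_i,
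\]
and the two terms in the bracket have the same sign. Hence
$\|\partial_yF_1\|\ge2\|A_jy\|$, which completes the second part of
\eqref{eq:claim}. Also $\|\partial_yF_1\|\ge\alpha\|y\|/\psi(y/\rho)$.
So $\|\partial_yF_1\|\le\alpha\rho/2$ forces $\|y\|\le\rho$. In that
ball the Hessian in $y$ is block diagonal. Its $y_+$ block is
$\succeq2^{-3/2}\alpha I$ and its $y_-$ block is
$\preceq-2^{-3/2}\alpha I$.

It remains to consider the function of $w$. For $|t|\ge\beta/2$,
\[
\|\partial_wF_1\|\ge\beta\kappa-O(\beta^2\kappa)\ge\alpha\rho.
\]
For $|t|<\beta/2$ this function equals $\alpha\rho^2(h+W_j)(w/\rho)$,
which is $(c\alpha\rho,c\alpha)$-Morse. This proves the Morse property in
the coordinates $(w,y)$. Returning to $z$ changes the Hessian by a
congruence with bounded inverse and by a term of norm $O(\|F_1'\|)$.
After decreasing the constant we obtain \eqref{eq:claim}.

Every stationary point of $F_1$ lies in some $D_j$ and has $y=0$, and
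$w/\rho$ is stationary for $h+W_j$. The stationary points of $h+W_j$ are
$c$-separated, since this function is $(c,c)$-Morse with bounded third
derivative. By a volume estimate, $F_1$ has at most
$m(C/\rho)^b\le me^{Cm\alpha}$ stationary points.

\medskip\noindent\textbf{Step 3. The error bound.}
Put $\gamma(z)=\|F_1'(z)\|$ and $\nu=c_0\alpha/2$. As in Ekeland's
variational principle \cite{Ekeland}, the obstacles to the error bound
are the points of the symmetric set
\[
\A=\big\{a\in D:\ 0<\gamma(a)\le\nu/4,\ \
\gamma(z)\ge\gamma(a)-\nu\|z-a\|\ \text{ for all }z\in D\big\}.
\]
For $a\in\A$ put $R(a)=\gamma(a)/\nu\le\frac14$. By \eqref{eq:Fbounds} we
have $|t|=O(\beta)$ at $a$, so $B(a,R(a))\subset D$. The gradient of
$\gamma$ at $a$ is $F_1''(a)e$, where $e=F_1'(a)/\gamma(a)$. The
definition of $\A$ and then \eqref{eq:claim} give
\begin{equation}\label{eq:stall}
\|F_1''(a)e\|\le\nu,\qquad\gamma(a)>c_0\alpha\rho.
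\end{equation}
Also $|R(a)-R(a')|\le\|a-a'\|$ on $\A$.

Choose a maximal symmetric subset $\A_0\subset\A$ for which the balls
$B(a,R(a)/2)$ are disjoint. It is finite, because $R(a)>2\rho$. Balls
with opposite centers never meet. So by maximality each $a'\in\A$ has
some $a\in\A_0$ with $\|a-a'\|\le(R(a)+R(a'))/2$, and therefore
\begin{equation}\label{eq:cover}
\|a-a'\|\le2R(a'),\qquad R(a)\le3R(a').
\end{equation}

For $a\in\A_0$ write $\gamma=\gamma(a)$ and set
\[
r=c_2\max\{\gamma,\sqrt{\gamma/\Lambda}\},\qquad
P(u)=\frac{F_1(a+ru)}{r\gamma},
\]
where $c_2\le\frac12$ is a small constant. By \eqref{eq:stall} we have
$\Lambda\gamma\ge c_0\alpha^2\ge\nu^2$, so $r\le c_2R(a)$. Hence
$\|P''(0)e\|\le c_2$. For $\|u\|\le1$, \eqref{eq:Fbounds} gives
\[
\|P''(u)-P''(0)\|\le C\,\frac r\gamma\min\{1,\Lambda r\}\le Cc_2.
\]
Fix $c_2$ so that Lemma~\ref{lem:pair} applies, and add
$r\gamma\,\phi((z-a)/r)$ to $F_1$. Do this for one point of each pair
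$\pm a$ in $\A_0$, and use the reflected function at the other. Call the
resulting even function $F$.

The added terms have disjoint supports, and their derivatives of order
$i\le3$ are $O(\gamma r^{1-i})$. We have $\gamma\le\beta$,
$\gamma/r\le C$ and $\gamma/r^2\le C\Lambda$. So $F$ also satisfies
\eqref{eq:Fbounds}. The balls $B(a,r)$ contain no stationary points of
$F_1$, since $r<R(a)$. Thus the stationary set $\Omega_F$ of $F$ consists
of the stationary points of $F_1$ and two points in each ball. It is
nonempty, since $F$ attains its minimum in the interior of $D$.

We claim that
\begin{equation}\label{eq:flatEB}
\|F'(z)\|\ge c\alpha\dist(z,\Omega_F),\qquad z\in D.
\end{equation}
In a ball $B(a,r)$ this follows from Lemma~\ref{lem:pair}, because
$\gamma(a)/r\ge\nu$. Outside these balls $\|F'(z)\|=\gamma(z)$. If
$\gamma(z)>\nu/4$, the claim holds because $D$ has diameter $3$.
Otherwise let $a'$ minimize $\gamma(\cdot)+\nu\|\cdot-z\|$ on $D$. Then
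\[
\gamma(a')+\nu\|a'-z\|\le\gamma(z).
\]
Either $\gamma(a')=0$ and $a'\in\Omega_F$, or $a'\in\A$ by the triangle
inequality. In the second case \eqref{eq:cover} gives
$\dist(a',\Omega_F)\le4R(a')$. In both cases
$\dist(z,\Omega_F)\le4\gamma(z)/\nu$, and \eqref{eq:flatEB} follows.

\medskip\noindent\textbf{Step 4. The number of new stationary points.}
Fix an integer power $s$ of $2$, and consider the points $a\in\A_0$ with
$s\le\gamma(a)<2s$. By \eqref{eq:par} and \eqref{eq:stall}, only
$c\delta\le s\le1$ can occur. These points are at least
$s/\nu\ge s/\alpha$ apart. By \eqref{eq:claim} they satisfy
$\|Aa-Q(a)a\|\le Cs$. So each satisfies
\begin{equation}\label{eq:ell}
\|Aa-\theta a\|\le Cs
\end{equation}
for some $\theta\in s\mathbb Z\cap[0,1]$. There are at most $2/s$ values
of $\theta$. Fix one of them.

For $\xi\ge s$, the number of diagonal entries of $A$ within $\xi$ of
$\theta$ is at most $b(2\xi/\delta+1)\le Cm\xi$. Order the coordinates by
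increasing $|A_{ll}-\theta|$. Then $\max\{s,|A_{ll}-\theta|\}\ge cl/m$.
By \eqref{eq:ell} and $\|a\|\le\frac32$, the rescaled points
$v=\alpha a/s$ lie in the ellipsoid
\[
\sum_l l^2v_l^2\le K^2,\qquad K=\lceil Cm\alpha\rceil,
\]
and they are $1$-separated.

Append zero coordinates if $m<4K$. The coordinates with $l>4K$ form a
vector of norm at most $\frac14$. So the projections of our points to
$\R^{4K}$ are more than $\frac12$ apart. The balls of radius $\frac14$
around the projections are disjoint and lie in the ellipsoid
$\sum_{l\le4K}l^2v_l^2\le(2K)^2$. Comparing volumes, the number of points
is at most
\[
\prod_{l=1}^{4K}\frac{8K}{l}=\frac{(8K)^{4K}}{(4K)!}\le e^{8K}.
\]
The sum of $2/s$ over the possible values of $s$ is at most
$C/\delta\le Cm$. Together with Step~2 and $m\alpha\ge1$, this gives
$|\Omega_F|\le me^{Cm\alpha}$.

\medskip\noindent\textbf{Step 5. Passage to the sphere.}
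We now write a point of the sphere as
$(x,y,\xi)\in\R^m\times\R^m\times\R^{n-2m}$; the last factor has
dimension $0$ or $1$. Where $\|(y,\xi)\|\le\frac12$, put
\[
\theta=\frac{x}{\|x\|},\qquad t=(y,\theta),\qquad
z=(1+t)\theta\in D,\qquad v=y-t\theta,
\]
and define $T(x,y,\xi)=\chi(2\|(y,\xi)\|)\,(F(z)-t^2)$. Extend $T$ by
zero and set
\[
f=q+T(x,y,\xi)-T(y,x,\xi),\qquad q=\|y\|^2+\tfrac12\|\xi\|^2.
\]
The antipodal map fixes $t$ and sends $z$ to $-z$, so $f$ is even. The
two terms $T$ have disjoint supports, and $f(y,x,\xi)=1-f(x,y,\xi)$.

In the region $\|(y,\xi)\|<\frac14$ we have
\[
f=F(z)+\|v\|^2+\tfrac12\|\xi\|^2.
\]
The map $(x,y,\xi)\mapsto(z,v,\xi)$ is a diffeomorphism of this region
onto an open part of the manifold $\{(z,v,\xi):z\perp v,\ z\ne0\}$. It and
its inverse have Lipschitz constants $O(1)$. For any $\dot z$, the vector
$(\dot z,-z(\dot z,v)/\|z\|^2,0)$ is tangent to that manifold, and the
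derivative of $f$ along it is $(F'(z),\dot z)$. Using also the tangent
vector $(0,v,\xi)$, we get
\[
\|G\|\ge c\big(\|F'(z)\|+\|v\|+\|\xi\|\big).
\]
Each $z\in\Omega_F$ has $|t|=O(\beta)$, so $(z,0,0)$ corresponds to a
stationary point in this region. Now \eqref{eq:flatEB} gives
\eqref{eq:teb} here with $\mu=c\alpha$, and the region contains exactly
$|\Omega_F|$ stationary points. By symmetry the same holds for the region
$\|(x,\xi)\|<\frac14$.

Outside these two regions apply \eqref{eq:quad} to $q$. On the rest of
the supports of the terms $T$, the tangent gradient of $q$ has norm at
least $1/(8\sqrt2)$, while these terms have gradient $O(\beta)$. So
$\|G\|\ge c$ there. Where both $\|(y,\xi)\|$ and $\|(x,\xi)\|$ are at
least $\frac12$, we have $f=q$. There $\|G\|\ge c$ if $n$ is even. If $n$
is odd, $\|G\|$ is at least $c$ times the distance to the stationary
points $(0,0,\pm1)$.

Thus $\mu(f)\ge c\alpha$ and $J(f)\le2|\Omega_F|+2\le ne^{Cn\alpha}$. By
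\eqref{eq:musigma}, $f$ is nondegenerate. Extend $f$ to $X\in\R^n$ as
$\chi(2\|X\|-2)f(X/\|X\|)$. By \eqref{eq:Fbounds} for $F$, the first two
derivatives of the extension are bounded by $C$ and the third by
$C\Lambda$. Division by an absolute constant completes the proof. \qed

\subsection{Proof of Corollary~\ref{cor:sharp}}\label{sec:pf-cor}

\begin{proof}
The upper bounds are Theorem~\ref{thm:upper} with $k=1$.

For the first lower bound, let $\alpha$ be a small absolute multiple of
$\min\{1,(L^2/n)^{1/3},n^{-1}\log N\}$. If $\alpha<1/n$, use
Example~\ref{ex:quad}, noting that $2n\le N$. Otherwise
Theorem~\ref{thm:example} gives $f\in\F(L)$ with $\mu(f)\ge c\alpha$ and
$J(f)\le n\sqrt N\le N$.

For the second, take $f$ from Theorem~\ref{thm:example} with
$\alpha=\min\{1,(L^2/n)^{1/3}\}$. Then $f\in\F(L_*)$, where
$L_*=\sqrt{n\alpha^3}\in[1,L]$, and $\K'$ is $CL_*$-Lipschitz. At
$p\in\Omega$ the equation $\K'(p,\lambda_p)[v,\ell]=[a,a_0]$ reads
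\[
(f''(p)+\lambda_pI)v+\ell p=a,\qquad(p,v)=a_0.
\]
Since $\|f''(p)+\lambda_pI\|\le2$, the tangent part of $v$ has norm at
most $(\|a\|+2|a_0|)/\sigma(f)$, and $|\ell|\le\|a\|+2\|v\|$. Hence
$\|\K'(p,\lambda_p)^{-1}\|\le C/\alpha$.

Let $\|G(x)\|<c_3\alpha^2/L_*$, with $c_3$ a small absolute constant. By
the tEB, $x$ is within $Cc_3\alpha/L_*$ of some $p\in\Omega$. The map
$x\mapsto\lambda_x$ is $2$-Lipschitz on the sphere, so the Neumann series
gives $\|\K'(x,\lambda_x)^{-1}\|\le C/\alpha$. Also
$\|\K(x,\lambda_x)\|=\|G(x)\|$. For small $c_3$,
Proposition~\ref{prop:kant} applies uniformly in $x$. Therefore
\[
\varepsilon(f)\ge c_3\alpha^2/L_*=c_3\sqrt{\alpha/n}
=c_3\min\{n^{-1/2},(L/n^2)^{1/3}\}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:group}}\label{sec:pf-group}

\begin{proof}
Start from the classical Morse function $f_0(x)=\tr(Ax)$ with
$A=\frac1n\diag(1,\dots,n)$. A point $x$ is stationary exactly when
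$x^TA$ is symmetric. In that case $(x^TA)^2=A^2$, so $x^TA$ commutes with
$A^2$ and is diagonal. Thus the stationary points are the diagonal sign
matrices $p$. They are at least $2$ apart.

In the ambient ball $\|x-p\|\le\frac12$, define $(px)^{1/2}$ by the
binomial series in $px-I$, and let $Y$ be its skew-symmetric part. On $S$
this is a chart with $\|Y\|<0.3$ and inverse $x=p(Y+\sqrt{I+Y^2})^2$. The
Frobenius norm is submultiplicative, so the derivatives up to order three
of both maps are bounded by $C$. Write $Ap=\diag(a_i)$. Since
$Y\sqrt{I+Y^2}$ is skew-symmetric, on $S$ we have
\[
f_0=\tr(Ap)+2\tr(ApY^2)=\tr(Ap)-2\sum_{i<j}(a_i+a_j)Y_{ij}^2,
\qquad|a_i+a_j|\ge\frac1n.
\]
Split $Y=Y_++Y_-$ according to the signs of the coefficients of this
quadratic form.

Put $\alpha=\min\{1,(L^2/n)^{1/3}\}$, and define $\rho\le1$ by
$\alpha\rho^2=c_4/n$, where $c_4$ is a small absolute constant. With
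$\zeta(v)=\|v\|^2/(1+\|v\|^2)$, add to $f_0$ near each $p$ the function
\[
\alpha\rho^2\,\chi(2\|x-p\|)\,\big(\zeta(Y_+/\rho)-\zeta(Y_-/\rho)\big).
\]
Its derivatives of orders $i\le3$ are at most $C\alpha\rho^{2-i}$, and
$\alpha/\rho\le CL$. So the resulting function $f$ belongs to $\F(L)$
after division by an absolute constant.

In the chart, differentiate $f$ along the vector field $Y_+-Y_-$. The
function $f_0$ contributes at least $2\|Y\|^2/n$. Differentiating the
terms $\zeta$ gives a nonnegative contribution. Differentiating the
cutoff gives a term of modulus at most $Cc_4/n$, which vanishes unless
$\|Y\|\ge c$. For small $c_4$ the total is positive whenever $Y\ne0$, so
no new stationary points appear. At $Y=0$ the gradient vanishes, and all
eigenvalues of the Hessian in the chart have modulus at least $2\alpha$.
Hence $\sigma(f)\ge c\alpha$.
\end{proof}

\begin{thebibliography}{99}

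\bibitem{BT}
M. V. Balashov, A. A. Tremba, Error bound conditions and convergence of
optimization methods on smooth and proximally smooth manifolds (2019),
arXiv:1912.04660.

\bibitem{Struwe}
M. Struwe, Variational Methods, 4th ed., Springer, 2008.

\bibitem{Karasev}
R. N. Karasev, The genus and the Lyusternik--Schnirelmann category of
preimages (2010), arXiv:1006.3144.

\bibitem{JL}
W. B. Johnson, J. Lindenstrauss, Extensions of Lipschitz mappings into a
Hilbert space, Contemp. Math., 26 (1984), 189--206.

\bibitem{Donaldson}
S. K. Donaldson, Symplectic submanifolds and almost-complex geometry,
J. Differential Geom., 44 (1996), 666--705.

\bibitem{Yomdin}
Y. Yomdin, Some quantitative results in singularity theory,
Ann. Polon. Math., 87 (2005), 277--299.

\bibitem{LP}
T. L. Loi, P. Phien, The quantitative Morse theorem (2013),
arXiv:1305.3352.

\bibitem{MBM}
S. Mei, Y. Bai, A. Montanari, The landscape of empirical risk for
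nonconvex losses, Ann. Statist., 46 (2018), 2747--2774.

\bibitem{LWS}
H. Liu, W. Wu, A. M.-C. So, Quadratic optimization with orthogonality
constraints: explicit {\L}ojasiewicz exponent and linear convergence of
line-search methods (2015), arXiv:1510.01025.

\bibitem{Milnor}
J. Milnor, Lectures on the $h$-Cobordism Theorem, Princeton University
Press, 1965.

\bibitem{EAS}
A. Edelman, T. A. Arias, S. T. Smith, The geometry of algorithms with
orthogonality constraints, SIAM J. Matrix Anal. Appl., 20 (1998),
303--353.

\bibitem{Federer}
H. Federer, Curvature measures, Trans. Amer. Math. Soc., 93 (1959),
418--491.

\bibitem{Ekeland}
I. Ekeland, On the variational principle, J. Math. Anal. Appl., 47
(1974), 324--353.

\end{thebibliography}
\end{document}
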